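\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Sharp Sample Size and Uniform Rates for Bandwidth Estimates\\ of Graph Signals in Semi-Supervised Learning}
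\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandlimited interpolation of graph signals is supported, as a learning method, by a theorem of Anis, El Gamal, Avestimehr and Ortega: the order-$m$ bandwidth estimate of a class indicator tends to the largest data density on the class boundary. That theorem treats one fixed boundary and needs roughly $\sigma^{-md}$ samples, for kernel width $\sigma$ and dimension $d$. In this paper, we show that $n\sigma^d/\log n\to\infty$ is necessary and sufficient, for $d\ge2$ and all orders $\log(1/\sigma)\ll m\ll1/\sigma$. Below this threshold we find explicit asymptotics for orders $m=\sigma^{-o(1)}$. We also prove a finite-sample bound that holds for all labelings at once. It attains the minimax rate up to a logarithmic factor, and it shows that minimizing the estimate solves the constrained low density separation problem.
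\end{abstract}

\noindent\textbf{Index Terms:} Graph signal processing, semi-supervised learning, bandwidth, sample size, large deviations

\section{Introduction}

Graph-based methods for semi-supervised learning (SSL) join nearby data points by weighted edges and look for a labeling that is smooth on the resulting graph \cite{zhu,belkin}. Each way of measuring smoothness expresses a prior about the classes, and the large sample limit shows what that prior is. Graph cuts turn into weighted areas of the class boundary \cite{narayanan,maier,trillos}, and fixed powers of the graph Laplacian turn into Sobolev energies \cite{zhou}.

In graph signal processing, smoothness is measured by bandwidth, and a sampling theorem \cite{anis14} says when the labels determine a bandlimited signal. This leads to Bandlimited Interpolation of Graph signals (BIG). Anis, El Gamal, Avestimehr and Ortega \cite{anis15,anis19} related an estimate of the bandwidth of a class indicator to the supremum of the data density on the class boundary. They concluded that BIG performs a form of low density separation.

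However, their analysis leaves two questions open. First, how much data does the limit need? Their condition grows exponentially with the order of the estimate, while their simulations use a few thousand points. Second, how accurate is the limit, and does it hold for a boundary chosen after seeing the data? A learning method compares all labelings of the sample, and convergence for each fixed boundary does not control the one it selects.

This work addresses both questions. For the first, we derive a formula for the estimate that stays valid however slowly the number of neighbors per node grows. It yields a necessary and sufficient sample size. For the second, we bound the error for all $2^n-1$ nonzero labelings simultaneously. Both results rest on one fact: a lowpass graph signal extends to an analytic function wherever the empirical density exceeds its bandwidth, so it cannot imitate a jump between two labels there.

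\section{Graph-based learning}

We use the setting of \cite{anis15}.

\smallskip\noindent\textbf{Data model:}
The points $\Xm_1,\dots,\Xm_n$ are independent samples of a density $p$ on $\R^d$ with Lipschitz constant $\kappa$. Such a density is bounded in terms of $d$ and $\kappa$. For $S\subset\R^d$, let $\onev_S\in\{0,1\}^n$ indicate the samples in $S$, and let
\[
p_S=\sup_{\sv\in\partial S}p(\sv)\qquad(\sup\emptyset=0).
\]
We call $S$ \emph{$\tau$-regular} if $\partial S$ is a $C^2$ hypersurface and, at each of its points, the two open tangent balls of radius $\tau$ lie in $S$ and $S^c$ respectively. The boundary may be unbounded.

\smallskip\noindent\textbf{Learning task:}
Some entries of the indicator are given, and the others are to be predicted. A prediction $\fv\in\{0,1\}^n$ defines a decision boundary through its \emph{nearest neighbor region}, the set of points at least as close to $\{\Xm_i:f_i=1\}$ as to $\{\Xm_i:f_i=0\}$.

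\smallskip\noindent\textbf{Graph model:}
Let $K(z)=(2\pi)^{-d/2}\exp(-\sum_lz_l^2/2)$. The weights are $w_{ij}=\sigma^{-d}K((\Xm_i-\Xm_j)/\sigma)$ for $i\ne j$, and $w_{ii}=0$. The Laplacian is $\Lm=\frac1n(\mathbf D-\mathbf W)$, where $\mathbf D$ is the degree matrix. We write
\[
N=n\sigma^d,\qquad \ell=\log(1/\sigma),
\]
so that $N$ measures the effective number of neighbors of a node.

\subsection{Dense Spots in Sparse Geometric Graphs}

When $N$ is of order $\log n$, some neighborhoods hold far more points than expected \cite{penrose}. McDiarmid and M\"uller \cite[Theorem 1.8]{mm} quantified this. A special case of their result is the following.

\begin{theorem}\label{thm:mm}
Let $\varphi\ge0$ be bounded, with bounded support, convex superlevel sets and $\int\varphi>0$. If $\|p\|_\infty N/\log n\to a\in(0,\infty)$, then almost surely
\[
\sup_z\frac1N\sum_i\varphi(\Xm_i/\sigma-z)\longrightarrow\|p\|_\infty\int\varphi e^{\theta\varphi},
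\]
where $\theta>0$ solves $\int(\theta\varphi e^{\theta\varphi}-e^{\theta\varphi}+1)=1/a$.
\end{theorem}

\noindent The same integrals appear in our formula. Theorem~\ref{thm:mm} concerns degrees only, so it does not say how much of the spectrum of an indicator signal the dense spots carry.

\subsection{Bandwidth Estimates for Indicator Signals}

The bandwidth of $\fv\neq0$ is the largest eigenvalue of $\Lm$ whose eigenspace is not orthogonal to $\fv$. On a fixed graph it is the limit, as $m\to\infty$, of the estimates
\[
\omega_m(\fv)=\left(\frac{\fv^T\Lm^m\fv}{\fv^T\fv}\right)^{1/m}.
\]
The closest earlier result is the main theorem of \cite{anis15}. It is stated there, with a proof sketch, for twice differentiable $p$ and smooth $\partial S$.

\begin{theorem}\label{thm:old}
Let $n,m\to\infty$, $\sigma\to0$, $m/n\to0$, $m\sigma^2\to0$, $\sigma^{1/m}\to1$, and
\begin{equation}\label{eq:old}
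\frac{n\sigma^{md+1}}{mC_0^m}\to\infty,\qquad C_0=2(2\pi)^{-d/2}.
\end{equation}
Then $\omega_m(\onev_S)\to p_S$ in probability. The convergence is almost sure if the ratio in \eqref{eq:old} grows faster than $\log n$.
\end{theorem}

\noindent The journal version \cite{anis19} proves $\sigma^{-1/m}\omega_m(\onev_S)\to p_S$ by the same variance--bias method, under its own rate conditions, and also treats overlapping classes. Taking logarithms in \eqref{eq:old} shows how narrow this regime is.

\begin{observation}\label{obs}
The conditions of Theorem~\ref{thm:old} force $m=o(\log n)$ and $\ell=o(\sqrt{\log n})$. In particular, $N=n^{1-o(1)}$.
\end{observation}

\section{Main Result}

We first fix a $\tau$-regular set $S$ with $p_S>0$. For $\theta\ge0$, define
\[
\Lambda(\theta)=p_S\int_{\R^d}\big(e^{\theta K(z)}-1\big)\,dz,\qquad J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).
\]
We have $\Lambda'(0)=p_S$, and both $\theta\Lambda'(\theta)$ and $J(\theta)$ increase strictly from $0$ to $\infty$. For $b\ge0$, let $\theta(b)$ be the largest $\theta$ such that
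\begin{equation}\label{eq:constraints}
N\theta\Lambda'(\theta)\le m\qquad\text{and}\qquad NJ(\theta)\le b,
\end{equation}
and put
\begin{equation}\label{eq:F}
F(b)=\Lambda'(\theta(b))\,e^{-NJ(\theta(b))/m},\qquad \theta_n=\theta\big((d-1)\ell\big),\qquad F_n=F\big((d-1)\ell\big).
\end{equation}
We consider the following conditions as $n\to\infty$:
\begin{enumerate}\itemsep0pt
\item Vanishing kernel width: $\sigma\to0$,
\item Growing neighborhoods: $N\to\infty$, at any speed,
\item Growing order: $m\to\infty$,
\item Locality: $m\sigma\to0$,
\item $\log m=o\big(N+(d-1)\ell\big)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under conditions 1--5,
\begin{equation}\label{eq:main}
\frac{\omega_m(\onev_S)}{\sigma^{1/m}F_n}\longrightarrow1\quad\text{in probability}.
\end{equation}
Under conditions 1--3 alone, for each $\epsilon>0$ this ratio exceeds $1-\epsilon$ with probability tending to one.
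\end{theorem}

The formula can be read as follows. The boundary crosses about $\sigma^{1-d}$ kernel neighborhoods, and a fraction of about $e^{-NJ(\theta)}$ of them have empirical density $\Lambda'(\theta)$. The first constraint in \eqref{eq:constraints} selects the level that dominates the $m$th moment. The second excludes levels too rare to occur. Once the second is active, the level no longer rises with $m$, as in the freezing transition of the random energy model \cite{derrida}. The sample size needed for the limit $p_S$ follows from this formula.

\begin{corollary}\label{cor:iff}
Assume conditions 1--4 and $d\ge2$.
\begin{enumerate}\itemsep0pt
\item[(a)] $\sigma^{-1/m}\omega_m(\onev_S)\to p_S$ in probability if and only if $n\sigma^d/\min(m,\log n)\to\infty$.
\item[(b)] Suppose $\sigma^{1/m}\to1$. Then $\omega_m(\onev_S)\to p_S$ in probability if and only if $n\sigma^d/\log n\to\infty$. In that case the convergence is almost sure.
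\end{enumerate}
The sufficiency statements also hold for $d=1$.
\end{corollary}

\noindent Condition 4 is stronger than the requirement $m\sigma^2\to0$ in Theorem~\ref{thm:old}, and we claim no upper bound without it. It holds for all the parameter choices in \cite[Corollary 1]{anis15}.

Our second theorem gives an error bound and lets $S$ depend on the data.

\begin{theorem}\label{thm:unif}
For each $\rho>0$ there is $C_1=C_1(d,\kappa,\rho)$ with the following property. Suppose that $n\ge C_1$, $N\ge C_1\log n$ and $\log n\le m\le(C_1\sigma\sqrt{\log n})^{-1}$, and let
\[
\Delta=C_1\left(\frac{\log n}{m}+\sqrt{\frac{\log n}{n\sigma^d}}\right).
\]
With probability at least $1-n^{-2}$, simultaneously for all $S\subset\R^d$ with $\onev_S\ne0$:
\begin{enumerate}\itemsep0pt
\item[(i)] $\omega_m(\onev_S)\le\max(p_S,\rho)+\Delta$;
\item[(ii)] $\omega_m(\onev_S)\ge p_S-\Delta$, if $p_S>\rho$ and $S$ is either $\sigma$-regular or a nearest neighbor region.
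\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
For $\sigma=n^{-1/(d+2)}$ and $m=\lfloor(C_1\sigma\sqrt{\log n})^{-1}\rfloor$, we have $\Delta=O(n^{-1/(d+2)}\log^{3/2}n)$. No estimator of $p_S$ has error $o(n^{-1/(d+2)})$ in probability uniformly over $\kappa$-Lipschitz densities, even for one known half-space $S$.
\end{corollary}

\begin{corollary}\label{cor:learn}
Label any set of samples, with both classes present. Let $p_{\rm opt}$ be the infimum of $p_S$ over all sets $S$ that agree with the labels. Let $\hat\fv$ minimize $\omega_m$ over the binary vectors that agree with the labels, and let $\hat S$ be its nearest neighbor region. On the event of Theorem~\ref{thm:unif},
\[
p_{\rm opt}\le p_{\hat S}\le\max(p_{\rm opt},\rho)+2\Delta .
\]
\end{corollary}

\noindent We draw two conclusions.
\begin{enumerate}\itemsep0pt
\item The low density interpretation proposed in \cite{anis15} holds, with a rate, for the binary minimizer of $\omega_m$. No lower bound on the number of labels per class is needed beyond one.
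\item Uniform convergence over labelings requires $m/\log n\to\infty$, as shown in Section~\ref{sec:cor}. By Observation~\ref{obs}, it fails throughout the regime of Theorem~\ref{thm:old}.
\end{enumerate}

\subsection{Deterministic estimates}

We compare $\fv^T\Lm^m\fv$ with powers of the empirical density, from above in Lemma~\ref{lem:env} and from below in Lemma~\ref{lem:jump}. Three ideas are borrowed. Conjugation by weights goes back to Combes and Thomas \cite{ct}. Bounding a smooth filter in $\ell^1$ through the unitary group follows Jensen and Nakamura \cite{jn}. The extension of an eigenvector off the sample appears in von Luxburg, Belkin and Bousquet \cite{lbb}.

Put $Z_i=\Xm_i/\sigma$, $r_{ij}=|Z_i-Z_j|$, $\Gamma=\partial S/\sigma$, and
\[
q(z)=\frac1N\sum_jK(z-Z_j),\qquad G_{ij}=\frac1NK(Z_i-Z_j),\qquad\Qm=\diag(q(Z_i)).
\]
The function $q$ is entire on $\mathbb C^d$. The matrix $\Gm$, diagonal included, is positive semidefinite because $K$ has a positive Fourier transform. Thus
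\begin{equation}\label{eq:LQ}
\Lm=\Qm-\Gm,\qquad0\preceq\Lm\preceq\Qm .
\end{equation}
We use the Schur test: the operator norm of a matrix is at most its largest absolute row or column sum. In this subsection, $C$ denotes constants that depend only on $d$. All cubes are axis-parallel.

\begin{lemma}[Weighted cut bound]\label{lem:env}
Let $0<\epsilon\le1$, $m\ge2$ and $\tilde q_i=\max_lq(Z_l)e^{-\epsilon r_{il}/m}$. For every $\fv\in\R^n$,
\[
\fv^T\Lm^m\fv\le e^{C\epsilon m}\sum_{i,j}G_{ij}(f_i-f_j)^2\,\tilde q_i^{\,m-1}.
\]
\end{lemma}

\begin{proof}
Let $\Rm=\diag(\tilde q_i)$ and $\Bm=\Rm^{-1/2}\Lm\Rm^{-1/2}$. By \eqref{eq:LQ}, $\|\Bm\|\le1$. We have $|\log(\tilde q_i/\tilde q_j)|\le\epsilon r_{ij}/m$. So for $|a|\le m$, the entries $(i,j)$ and $(j,i)$ of $\Rm^a\Bm\Rm^{-a}-\Bm$ are at most
\[
G_{ij}(\tilde q_i\tilde q_j)^{-1/2}\,\epsilon r_{ij}e^{r_{ij}}\le\epsilon\,\tilde q_i^{-1}G_{ij}r_{ij}e^{2r_{ij}}
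\]
in absolute value. A unit cube containing $Z_l$ holds at most $CNq(Z_l)\le CN\tilde q_ie^{r_{il}}$ points. Summing over $j$ cube by cube therefore gives at most $C\epsilon$. Hence $\|\Rm^a\Bm\Rm^{-a}\|\le1+C\epsilon$.

With $k=m-2$ and $a_j=j-(k+1)/2$, we have the ordered product
\[
\Rm^{-k/2}\Lm^k\Rm^{-k/2}=\prod_{j=1}^k\Rm^{a_j}\Bm\Rm^{-a_j}.
\]
Thus $\hv^T\Lm^k\hv\le e^{C\epsilon m}\sum_i\tilde q_i^{\,k}h_i^2$ for all $\hv$. Take $\hv=\Lm\fv$, for which Cauchy--Schwarz gives $h_i^2\le\tilde q_i\sum_jG_{ij}(f_i-f_j)^2$.
\end{proof}

The lower bound must tolerate very dense spots far away. We therefore measure crowding around $z_0\in\R^d$ by
\[
A(z_0)=\sup_{u\in\mathbb Z^d}\frac{\#\{i:Z_i\in z_0+u+[0,1)^d\}}{N(1+|u|)^{1/2}}.
\]
Since $|K(x+\ii y)|=e^{|y|^2/2}K(x)$, summing over cubes gives
\begin{equation}\label{eq:grad}
|q(z)|+|\nabla q(z)|\le CA(z_0)\qquad(z\in\mathbb C^d,\ |z-z_0|\le1).
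\end{equation}
Let $\kv_z$ be the vector with entries $K(z-Z_j)/N$.

\begin{lemma}[Propagation]\label{lem:prop}
Let $A\ge A(z_0)$, $\xi\in\R$, and $z\in\mathbb C^d$ with $|z-z_0|\le1$. Then
\[
\|e^{\ii\xi\Lm}\kv_z\|_1\le CA(1+A|\xi|)^{d+1}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=(1+A|\xi|)^{-2}$, $r_i=|Z_i-z_0|$ and $v_i=(1+\alpha r_i)^{d+1}$. Put $\Rm=\diag(v_i)$ and $\Em=\Rm\Lm\Rm^{-1}-\Lm$. Since $|r_i-r_j|\le r_{ij}$ and $1+\alpha r_i\le(1+\alpha r_j)(1+r_{ij})$,
\[
\Big|\frac{v_i}{v_j}-1\Big|+\Big|\frac{v_j}{v_i}-1\Big|\le\frac{C\alpha}{1+\alpha r_i}(1+r_{ij})^{d+2}.
\]
Summing over cubes gives $\sum_jG_{ij}(1+r_{ij})^{d+2}\le CA(1+r_i)^{1/2}$. As $\alpha(1+r_i)\le1+\alpha r_i$, the Schur test yields $\|\Em\|\le CA\sqrt\alpha$. Since $\Lm$ is symmetric, the Lie product formula gives
\[
\|\Rm e^{\ii\xi\Lm}\Rm^{-1}\|=\|e^{\ii\xi(\Lm+\Em)}\|\le e^{|\xi|\|\Em\|}\le C.
\]
Two more sums over cubes give $\sum_iv_i^{-2}\le CNA\alpha^{-d-1/2}$ and $\|\Rm\kv_z\|_2^2\le CA/N$. The claim now follows from $\|\hv\|_1\le(\sum_iv_i^{-2})^{1/2}\|\Rm\hv\|_2$.
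\end{proof}

For $t,\eta>0$, fix a smooth lowpass filter $\psi:\R\to[0,1]$ that equals $1$ on $[0,t]$, is supported in $[-\eta,t+\eta]$, and satisfies $|\psi^{(j)}|\le C\eta^{-j}$ for $j\le d+3$. Given $z_0\in\R^d$, $0<r\le1$ and an integer $\nu>4\sqrt d$, let $B$ be the cube of side $r/\sqrt d$ centered at $z_0$. Divide it into $\nu^d$ equal \emph{cells}. A \emph{net} is a set of points $Z_i\in B$ that meets every cell. It is \emph{mixed} for $\fv\in\{0,1\}^n$ if $\fv$ is not constant on it.

\begin{lemma}[Jumps are not lowpass]\label{lem:jump}
There is $C_2=C_2(d)$ with the following property. Suppose that $A\ge A(z_0)$, $\nu\ge C_2\log^2(2+A/\eta)$, and $\re q\ge t+2\eta$ on the complex ball $|z-z_0|\le r$. Then every mixed net contains a point $Z_i$ with $|f_i-(\psi(\Lm)\fv)_i|\ge1/20$.
\end{lemma}

\begin{proof}
Let $(\lambda_l,\uv_l)$ be orthonormal eigenpairs of $\Lm$. On the complex ball, put $\chi_z(\lambda)=\psi(\lambda)/(q(z)-\lambda)$, read as zero off the support of $\psi$, and
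\[
g(z)=\fv^T\chi_z(\Lm)\kv_z=\sum_{l:\,\lambda_l\le t+\eta}\psi(\lambda_l)(\fv^T\uv_l)\frac{\kv_z^T\uv_l}{q(z)-\lambda_l}.
\]
This function is holomorphic, and it is real at real points. By \eqref{eq:LQ}, $\kv_{Z_i}^T\uv_l=(q(Z_i)-\lambda_l)(\uv_l)_i$. Hence $g(Z_i)=(\psi(\Lm)\fv)_i$ for $Z_i\in B$.

By \eqref{eq:grad}, $t+2\eta\le CA$. Thus $\|\chi_z^{(j)}\|_{L^1}\le CA\eta^{-j-1}$ for $j\le d+3$, and
\[
\chi_z(\lambda)=\int\hat\chi_z(\xi)e^{\ii\xi\lambda}\,d\xi,\qquad|\hat\chi_z(\xi)|\le C\frac A\eta(1+\eta|\xi|)^{-d-3}.
\]
Lemma~\ref{lem:prop} now gives $|g|\le C(A/\eta)^{d+3}$ on the complex ball.

Points $z\in B$ satisfy $|z-z_0|\le r/2$. Apply Cauchy's estimates to $w\mapsto g(z_0+w(z-z_0))$ on $|w|\le2$. They show that the Taylor polynomial $P$ of $g$ at $z_0$, of some degree $k\le C\log(2+A/\eta)$, satisfies $|P-g|\le1/100$ on $B$.

Suppose the conclusion fails for a mixed net. Then $|P(Z_i)-f_i|\le0.06$ on the net, so $H=P(1-P)$ satisfies $|H|\le0.07$ there. Markov's inequality states that a polynomial of degree at most $2k$ on an interval of length $h$ has derivative at most $8k^2/h$ times its supremum. Applying it in each coordinate gives
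\[
\sup_B|H|\le0.07+\frac{8dk^2}{\nu}\sup_B|H|.
\]
Choose $C_2$ so that $\nu\ge16dk^2$. Then $\sup_B|H|\le0.14$. But the net is mixed, so $P=1/2$ somewhere in $B$, and $H=1/4$ there. This is a contradiction.
\end{proof}

By the spectral theorem, $\fv^T\Lm^m\fv\ge t^m\|\fv-\psi(\Lm)\fv\|^2$. So if Lemma~\ref{lem:jump} applies to $h$ disjoint mixed nets, with common $t,\eta$ and possibly different centers, then
\begin{equation}\label{eq:nets}
\fv^T\Lm^m\fv\ge h\,t^m/400.
\end{equation}
If $S$ is $\sigma$-regular and $z_0\in\Gamma$, then \emph{every} net is mixed for $\onev_S$. Indeed, the two tangent balls at $z_0$ of radius $r/(4\sqrt d)$ lie in $B$ on opposite sides of $\Gamma$, and each contains a cell.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\fv=\onev_S$ and $V=\fv^T\Lm^m\fv/(n\sigma)$. Since $\fv^T\fv/n\to\int_Sp>0$, it suffices to compare $V^{1/m}$ with $F_n$. Fix $0<\epsilon<1/10$ and let $n$ be large. Constants $C$ may now depend on $p$ and $S$, but not on $\epsilon$ or $n$. We bound a fractional moment of $V$, as is usual for the random energy model, because the mean of $V$ can be dominated by very unlikely samples.

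\medskip\noindent\textbf{Step 1: Pairs that cross the boundary.}
We claim that
\begin{equation}\label{eq:pairs}
\Pr(|\Xm_1-\Xm_2|\le r,\ f_1\ne f_2)\le Cr^{d+1}\qquad(r>0).
\end{equation}
Both points of such a pair lie in $T_r=\{x:\dist(x,\partial S)\le r\}$. Since $2p(x)p(y)\le p(x)^2+p(y)^2$, the probability is at most $Cr^d\int_{T_r}p^2$. For $r>\tau/2$, use $\int p^2\le C$. For $r\le\tau/2$, use normal coordinates on $T_{\tau/2}$, whose Jacobian lies between $2^{1-d}$ and $2^{d-1}$. Since $p$ is bounded and Lipschitz, the supremum of $p^2$ on each normal segment of length $\tau$ is at most $C$ times the integral of $p$ along it. Hence $\int_{T_r}p^2\le Cr\int p=Cr$, which proves \eqref{eq:pairs}.

\medskip\noindent\textbf{Step 2: Moments of the empirical density.}
Put $b=(d-1)\ell$ and $b'=b+2\log N+4d\log m$. Let
\[
\theta=\theta(b'),\qquad t=\Lambda'(\theta),\qquad k=N\theta t,\qquad s=k/m\le1.
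\]
By \eqref{eq:constraints}, either $s=1$ or $NJ(\theta)=b'$. Since $J(\theta)\le\theta t$, we get $k\ge\min(m,b')\to\infty$. For $i\ne j$, let
\[
U_{ij}=\max\Big\{p_S,\ \sup_{y\in\R^d}e^{-\epsilon|y-Z_i|/m}\frac1N\sum_{l\ne i,j}K(y-Z_l)\Big\}.
\]
We claim that, on the event $f_i\ne f_j$,
\begin{equation}\label{eq:U}
\E[U_{ij}^k\mid Z_i,Z_j]\le C_\epsilon\,s^{-d}e^{C\epsilon k}e^{sr_{ij}}\,t^ke^{-NJ(\theta)}.
\end{equation}

For $y$ in the grid $Z_i+(\epsilon/\sqrt d)\mathbb Z^d$, let $Y_y=N^{-1}\sum_{l\ne i,j}K((Z_l-y)/\sqrt{1+\epsilon})$. For $|u|\le\epsilon$ we have $|x+u|^2\ge|x|^2/(1+\epsilon)-\epsilon$. Therefore
\begin{equation}\label{eq:grid}
U_{ij}^k\le p_S^k+Ce^{\epsilon k/2}\sum_ye^{-\epsilon s|y-Z_i|}Y_y^k.
\end{equation}
By independence and $\log(1+x)\le x$, with all expectations conditional on $Z_i,Z_j$,
\[
\log\E e^{N\theta Y_y}\le N\int\big(e^{\theta K(w)}-1\big)\,p\big(\sigma y+\sigma\sqrt{1+\epsilon}\,w\big)\,(1+\epsilon)^{d/2}dw .
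\]
The segment from $Z_i$ to $Z_j$ meets $\Gamma$, so the density in the integrand is at most $p_S+\kappa\sigma(r_{ij}+|y-Z_i|+2|w|)$. The ratio $(e^{\theta K}-1)/K$ decreases with $|w|$, so it is negatively correlated with $|w|$ under the density $K$. This gives $\int|w|(e^{\theta K}-1)\le\sqrt d\int(e^{\theta K}-1)$ for every $\theta$. Consequently
\[
\log\E e^{N\theta Y_y}\le N\gamma_y\Lambda(\theta),\qquad\gamma_y=\exp\big(d\epsilon/2+C\sigma(1+r_{ij}+|y-Z_i|)\big)\ge1.
\]

For $x\ge0$ we have $x^k\le t^ke^{k(x/t-1)}=t^ke^{N\theta(x-t)}$. Taking $x=Y_y/\gamma_y$ and using Jensen's inequality gives $\E Y_y^k\le\gamma_y^kt^ke^{-NJ(\theta)}$. Taking $x=p_S$ and using $\Lambda(\theta)\ge\theta p_S$ gives $p_S^k\le t^ke^{-NJ(\theta)}$. By condition 4, $Ck\sigma\le\epsilon s/2$ for large $n$. Since $\sum_ye^{-\epsilon s|y-Z_i|/2}\le C_\epsilon s^{-d}$, \eqref{eq:grid} implies \eqref{eq:U}.

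\medskip\noindent\textbf{Step 3: The upper bound.}
For large $n$, $\tilde q_i\le U_{ij}+2/N\le e^\epsilon U_{ij}$ and $1/p_S\le e^{\epsilon m}$. Lemma~\ref{lem:env} and the subadditivity of $x\mapsto x^s$ give
\[
V^s\le e^{C\epsilon k}(n\sigma)^{-s}\sum_{i,j:\,f_i\ne f_j}G_{ij}^sU_{ij}^k.
\]
We have $G_{ij}^se^{sr_{ij}}\le eN^{-s}e^{-sr_{ij}^2/4}$. Integrating \eqref{eq:pairs} gives $\E[e^{-sr_{ij}^2/4};f_i\ne f_j]\le C\sigma^{d+1}s^{-(d+1)/2}$. Together with \eqref{eq:U}, this yields
\[
\E V^s\le C_\epsilon e^{C\epsilon k}\,s^{-2d}(N^2\sigma^{1-d})^{1-s}\,t^ke^{-NJ(\theta)}.
\]
By convexity, $\log(1/s)\le2(1-s)\log m$ for $1/m\le s\le1$. Thus $s^{-2d}(N^2\sigma^{1-d})^{1-s}\le e^{(1-s)b'}$. Since $s=1$ or $NJ(\theta)=b'$, we obtain $\E V^s\le C_\epsilon e^{C\epsilon k}F(b')^k$. Hence
\begin{equation}\label{eq:upper}
\Pr\big(V^{1/m}>e^{(C+1)\epsilon}F(b')\big)\le C_\epsilon e^{-\epsilon k}\to0.
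\end{equation}

It remains to replace $b'$ by $b$. Let $t_n=\Lambda'(\theta_n)$, and define $I(\Lambda'(\vartheta))=J(\vartheta)$ for $\vartheta\ge0$. The function $I$ is convex, with $I(p_S)=0$ and $I'(t_n)=\theta_n$. Suppose that $t\ge(1+\epsilon)t_n$. Then $\theta>\theta_n$, which forces $NJ(\theta_n)=b$. By convexity,
\[
b'-b\ge N\big(I(t)-I(t_n)\big)\ge N\max\big\{\epsilon t_n\theta_n,\ I((1+\epsilon)p_S)\big\}\ge\max\{\epsilon b,\ c_\epsilon N\}
\]
with $c_\epsilon>0$. For large $n$ this contradicts $b'-b=o(N+b)$, which holds by conditions 2 and 5. Thus $F(b')\le F_nt/t_n\le(1+\epsilon)F_n$. As $\epsilon$ is arbitrary, \eqref{eq:upper} proves the upper half of \eqref{eq:main}.

\medskip\noindent\textbf{Step 4: Dense spots on the boundary.}
From here on we use only conditions 1--3, and we write $J_n=J(\theta_n)$. Choose a ball $O$ centered on $\partial S$ in which $p\ge(1-\epsilon)p_S$. Choose $R\ge1$ with $\int_{|z|\le R}K\ge1-\epsilon$, and let $K_R=\min_{|z|\le R}K$. There are $M\ge c_\epsilon\sigma^{1-d}$ disjoint balls $B_a\subset O/\sigma$ of radius $R$ with centers $z_a\in\Gamma$.

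Extend the sample to an infinite sequence, and let $n_1,n_2$ be independent Poisson variables with means $(1-\epsilon)n$ and $n$. With probability tending to one, $n_1\le n\le n_1+n_2$. Thinning $Z_1,\dots,Z_{n_1}$ gives a Poisson process $\Pi$ on $O/\sigma$ with constant intensity $\mu N$, where $\mu=(1-\epsilon)^2p_S$.

Fix $T\ge1$. With the constant $C$ of \eqref{eq:grad}, set
\[
A=\Big(\frac2{K_R}+\frac T{p_S}\Big)t_n,\qquad\eta=\epsilon t_n,\qquad r=\min\Big(1,\frac\eta{CA}\Big),
\]
and take $\nu$ as in Lemma~\ref{lem:jump}. The ratio $A/\eta$, and hence $r$ and $\nu$, do not depend on $n$. Let $v$ be the volume of a cell. Let $H_a$ be the event that every cell around $z_a$ holds at least $\mu Nv/2$ points of $\Pi$, and that
\[
Y_a:=\frac1N\sum_{Z\in\Pi\cap B_a}K(Z-z_a)\in[(1-4\epsilon)t_n,\ 2t_n].
\]
These events are independent and have a common probability $P_H$.

To bound $P_H$, let $\tilde P$ be the Poisson law on $B_a$ with intensity $\mu Ne^{\theta_nK(z-z_a)}$. Under $\tilde P$, the mean of $Y_a$ is $\mu\int_{|z|\le R}Ke^{\theta_nK}$. This lies in $[(1-\epsilon)^3t_n,t_n]$, because $e^{\theta_nK}$ is nonincreasing in $|z|$. The variance of $Y_a$ is at most $t_n/N$, and each cell count is Poisson with mean at least $\mu Nv$. Chebyshev's inequality gives $\tilde P(H_a)\to1$. The relative entropy of $\tilde P$ with respect to the law of $\Pi\cap B_a$ is
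\[
\mathcal D=\mu N\int_{|z|\le R}\big(\theta_nKe^{\theta_nK}-e^{\theta_nK}+1\big)\le(1-\epsilon)^2NJ_n.
\]
The data processing inequality gives $\mathcal D\ge\tilde P(H_a)\log(1/P_H)-\log2$. So, for large $n$,
\begin{equation}\label{eq:PH}
P_H\ge\tfrac14e^{-(1-\epsilon)NJ_n}.
\end{equation}
If $d\ge2$, then $MP_H\to\infty$, because $NJ_n\le(d-1)\ell$. If $d=1$, then $\theta_n=0$ and $P_H\to1$. In both cases, Chebyshev's inequality shows that at least $MP_H/2$ of the events $H_a$ occur with probability tending to one.

\medskip\noindent\textbf{Step 5: The lower bound.}
Let $A_a'$ be the value of $A(z_a)$ computed from $Z_1,\dots,Z_{n_1+n_2}$ with $\Pi\cap B_a$ removed. These points form a Poisson process of intensity at most $CN$ that is independent of $H_a$. Poisson moment bounds give
\[
\E(A'_a)^{2d+2}\le C\sum_{u\in\mathbb Z^d}(1+|u|)^{-d-1}\le C.
\]
So the expected number of $a$ for which $H_a$ occurs and $A'_a>T$ is at most $CMP_H/T$. Hence, with probability at least $1-C/T-o(1)$, we have $n_1\le n\le n_1+n_2$, and at least $MP_H/4$ indices satisfy both $H_a$ and $A'_a\le T$.

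For such an index, $\Pi\cap B_a$ has at most $2Nt_n/K_R$ points, so $A(z_a)\le A$. Also $q(z_a)\ge(1-4\epsilon)t_n$. By \eqref{eq:grad}, $\re q\ge(1-5\epsilon)t_n$ on the complex ball of radius $r$. Lemma~\ref{lem:jump} therefore applies with cutoff $(1-7\epsilon)t_n$. The cells supply at least $\mu Nv/2$ disjoint nets, all of them mixed. By \eqref{eq:nets}, \eqref{eq:PH} and $N\sigma^{1-d}=n\sigma$,
\[
V\ge c_{\epsilon,T}\,e^{-NJ_n}(1-7\epsilon)^mt_n^m=c_{\epsilon,T}(1-7\epsilon)^mF_n^m
\]
with $c_{\epsilon,T}>0$. Thus $\limsup_n\Pr(V^{1/m}<(1-8\epsilon)F_n)\le C/T$. Letting $T\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

Constants now depend only on $d$, $\kappa$ and $\rho$. Randomness enters through a single event that does not involve $S$ or $m$.

\begin{lemma}[Concentration]\label{lem:conc}
If $n$, $1/\sigma$ and $N/\log n$ are large enough, the following hold with probability at least $1-n^{-2}$.
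\begin{enumerate}\itemsep0pt
\item[(a)] Every unit cube holds at most $CN$ of the points $Z_i$.
\item[(b)] $|q(z)-p(\Xm_i)|\le\zeta:=C(\sigma+\sqrt{\log n/N})$ for all $i$ and all $z\in\mathbb C^d$ with $|z-Z_i|\le2$.
\item[(c)] If $p(\sigma z_0)\ge\rho$, then every cube of side $h\ge\delta:=(C\log n/N)^{1/d}$ inside the unit ball around $z_0$ holds at least $cNh^d$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z_i$, the number of other points within distance $\sqrt d$ of it is binomial with mean at most $CN$. Chernoff's bound and a union bound over $i$ give (a).

For (b), condition on $Z_i$ and fix $z$. Since $\int K(z-y)\,dy=1$ for complex $z$ too, the mean of $q(z)$ is $p(\Xm_i)+O(\sigma+1/N)$. Its summands are bounded by $C/N$ and have total variance at most $C/N$. By Bernstein's inequality, the deviation exceeds $C\sqrt{\log n/N}$ with probability at most $n^{-2d-5}$. Take a union bound over $i$ and over a grid of mesh $1/n$ in the complex ball. By (a), $|\nabla q|\le C$ there, which handles the points off the grid.

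For (c), tile $\R^d$ by cubes of side $\delta/2$, and consider the tiles on which $p(\sigma\,\cdot)\ge\rho/2$. Each has expected count at least $N\rho(\delta/2)^d/2$, a large multiple of $\log n$. In particular there are at most $n$ of them. By Chernoff's bound, all hold at least half their expected count, except with probability $n^{-3}$. Every cube in (c) contains at least $(h/2\delta)^d$ of these tiles.
\end{proof}

We work on this event, and we may assume $\zeta\ge\kappa\sigma$. Let $\fv=\onev_S$. The hypotheses give $\sigma\le1/m$, so it suffices to prove (i) and (ii) with error $C(\zeta+\log n/m)$.

\medskip\noindent\textbf{The lower bound (ii).}
Take $\sv\in\partial S$ with $p(\sv)\ge\rho$. Put $z_0=\sv/\sigma$, $r=1$ and $\nu=\lfloor1/(\delta\sqrt d)\rfloor$. By (c), the points in $B$ form a net. It is mixed if $S$ is $\sigma$-regular. If $S$ is a nearest neighbor region, then $z_0$ has nearest points of both labels. They lie within one cell diameter of $z_0$, hence in $B$, and again the net is mixed.

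By (b), applied at a point of $B$, we have $\re q\ge p(\sv)-2\zeta$ on the complex unit ball around $z_0$. Take $\eta=\zeta$, $t=p(\sv)-4\zeta>0$ and $A=C$. Since $\nu\ge c(N/\log n)^{1/d}$ and $A/\eta\le C(N/\log n)^{1/2}$, Lemma~\ref{lem:jump} applies once $C_1$ is large. By \eqref{eq:nets},
\[
\omega_m(\fv)\ge t\,(400n)^{-1/m}\ge p(\sv)-4\zeta-C\log n/m .
\]
Taking the supremum over $\sv$ proves (ii).

\medskip\noindent\textbf{The upper bound (i).}
If $\partial S=\emptyset$, then $\Lm\fv=0$. Otherwise let $\beta=\max(p_S,\rho)$ and $D_i=\dist(Z_i,\Gamma)$. Consider a unit eigenvector $\uv$ with eigenvalue $\lambda=\beta+\zeta+2\eta$, where $\eta\ge1/n$. We show that it is nearly orthogonal to $\fv$.

Let $\gamma=1/(2\sqrt{\log n})$, and let $v\in\R^d$ have length $\gamma$. For real $\hv$, Fourier inversion gives
\[
\sum_{i,j}h_ih_jG_{ij}\cosh\big(v\cdot(Z_i-Z_j)\big)=\frac{e^{\gamma^2/2}}{(2\pi)^dN}\int\Big|\sum_jh_je^{\ii\xi\cdot Z_j}\Big|^2e^{-|\xi|^2/2}\cos(v\cdot\xi)\,d\xi .
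\]
The cosine is negative only if $|\xi|>\pi/(2\gamma)$, and there $e^{-|\xi|^2/2}\le n^{-2}e^{-|\xi|^2/4}$. So the sum is at least
\begin{equation}\label{eq:cosh}
-\frac C{n^2N}\sum_{i,j}h_ih_je^{-r_{ij}^2}\ge-\frac C{n^2}\|\hv\|^2,
\end{equation}
by (a) and the Schur test.

Let $\mathcal I=\{i:p(\Xm_i)\le\beta+\eta\}$, and let $\Mm$ be the principal submatrix of $\lambda\mathbf I-\Qm+\Gm$ on $\mathcal I$. By (b), $\lambda-q(Z_i)\ge\eta$ on $\mathcal I$. By \eqref{eq:cosh}, the matrix $(e^{v\cdot Z_i}M_{ij}e^{-v\cdot Z_j})$ has symmetric part at least $(\eta/2)\mathbf I$. Its inverse therefore has norm at most $2n$. Choosing $v$ along $Z_i-Z_j$ gives
\[
|(\Mm^{-1})_{ij}|\le2ne^{-\gamma r_{ij}}.
\]
The eigenvalue equation reads $\uv_{\mathcal I}=-\Mm^{-1}\Gm_{\mathcal I,\mathcal I^c}\uv_{\mathcal I^c}$. We have $G_{jl}\le2e^{-r_{jl}}$, and $D_l\ge\eta/(\kappa\sigma)$ for $l\notin\mathcal I$. By the triangle inequality,
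\[
|u_i|\le4n^3e^{\gamma D_i}e^{-\gamma\eta/(\kappa\sigma)}
\]
for $i\in\mathcal I$. For $i\notin\mathcal I$ the same bound is trivial.

If $f_i\ne f_j$, then $r_{ij}\ge D_i$. Hence $|(\Lm\fv)_i|\le2ne^{-D_i}$, and
\[
|\uv^T\fv|=\frac{|\uv^T\Lm\fv|}\lambda\le Cn^5e^{-\gamma\eta/(\kappa\sigma)}.
\]
On the other hand, $\lambda^m\le(\beta+\zeta)^me^{2m\eta/\rho}$. For large $C_1$ we have $m\le\gamma\rho/(\kappa\sigma)$, so $\lambda^m(\uv^T\fv)^2\le Cn^{10}(\beta+\zeta)^m$. All remaining eigenvalues are below $\beta+\zeta+2/n$. Summing over an eigenbasis and using $\fv^T\fv\ge1$ gives
\[
\omega_m(\fv)\le(\beta+\zeta+2/n)\,n^{12/m}\le\beta+C(\zeta+\log n/m).\qquad\qed
\]

\subsection{Proofs of the corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Since $\log n=\log N+d\ell$, the condition in (a) is equivalent to $\min(m,\ell)=o(N)$. Suppose it holds. Then $\theta_n\to0$ by \eqref{eq:constraints}. Since $NJ(\theta_n)/m\le J(\theta_n)/(\theta_nt_n)$ when $\theta_n>0$, and $e^{x-1}\ge x$, we have in general
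\[
\Lambda(\theta_n)/\theta_n\le F_n\le\Lambda'(\theta_n),
\]
with the left side read as $p_S$ at $\theta_n=0$. So $F_n\to p_S$. Condition 5 holds because $\log m\le\min(m,\ell)$ eventually, and Theorem~\ref{thm:main} gives the limit.

Suppose instead that the condition fails and $d\ge2$. Then $\theta_n\ge\theta_0>0$ along a subsequence. There $F_n\ge\Lambda(\theta_0)/\theta_0>p_S$, and the lower bound of Theorem~\ref{thm:main} rules out the limit. This proves (a). If $\sigma^{1/m}\to1$, then $\min(m,\ell)=\ell$ eventually, which gives the equivalence in (b).

For almost sure convergence, use Lemma~\ref{lem:conc} with $\rho=p_S/2$. By Borel--Cantelli, its event holds for all large $n$. Fix a small $\epsilon>0$. If $f_i\ne f_j$, then $q(Z_l)\le p_S+\zeta+\kappa\sigma(r_{ij}+r_{il})$ for every $l$. So $\tilde q_i\le(p_S+\zeta)e^{r_{ij}/m}$ once $\kappa\sigma m\le\epsilon p_S$. Since $\sum_jG_{ij}e^{r_{ij}}\le C$, Lemma~\ref{lem:env} gives $\limsup\omega_m(\onev_S)\le e^{C\epsilon}p_S$.

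In the other direction, take $\sv\in\partial S$ with $p(\sv)\ge(1-\epsilon)p_S$. Apply Lemma~\ref{lem:jump} at $z_0=\sv/\sigma$ with $r=1$, $\eta=\epsilon p_S$, $t=(1-4\epsilon)p_S$ and a fixed $\nu$. Lemma~\ref{lem:conc} verifies the hypotheses and supplies $c_\epsilon N$ disjoint nets. By \eqref{eq:nets}, $\omega_m(\onev_S)\ge t(c_\epsilon\sigma^d/400)^{1/m}\to t$. Now let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The bound on $\Delta$ follows by substitution. For the converse we use the standard two-point method \cite[Chapter 2]{tsybakov}. Let $p_0$ be a $\kappa/2$-Lipschitz density that is constant and maximal near some $\sv\in\partial S$. Let $\varphi$ be $\kappa/2$-Lipschitz with compact support, $\int\varphi=0$ and $\varphi(0)>0$. Put $p_1(x)=p_0(x)+h\varphi((x-\sv)/h)$ with $h=cn^{-1/(d+2)}$. The two values of $p_S$ differ by at least $h\varphi(0)$. The relative entropy between the two laws of the sample is at most $Cnh^{d+2}\le1/2$ for small $c$. By Pinsker's inequality, any estimator errs by at least $h\varphi(0)/2$ with probability at least $1/4$ under one of them.
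\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
The set $\hat S$ agrees with the labels, so $p_{\hat S}\ge p_{\rm opt}$. If $p_{\hat S}>\rho$, then for every $S$ that agrees with the labels,
\[
p_{\hat S}\le\omega_m(\hat\fv)+\Delta\le\omega_m(\onev_S)+\Delta\le\max(p_S,\rho)+2\Delta.\qedhere
\]
\end{proof}

Finally, we check that uniformity needs $m/\log n\to\infty$. Suppose $\sigma\to0$ and $N/\log n\to\infty$. Let $\fv$ equal $1$ everywhere except at the sample closest to a maximizer of $p$. By Lemma~\ref{lem:conc}, its nearest neighbor region has $p_S\to\|p\|_\infty$, and $\|\Lm\|\le\|p\|_\infty+o(1)$. Since $\Lm$ annihilates constants, $\omega_m(\fv)\le\|\Lm\|(n-1)^{-1/m}$. This stays bounded away from $p_S$ along any subsequence with $m=O(\log n)$.

\section{A worked example}

In this section, we evaluate Theorem~\ref{thm:main} in the plane. For $d=2$ and $x=\theta/2\pi$, polar coordinates give
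\[
\Lambda'(\theta)=p_S\frac{e^x-1}x,\qquad J(\theta)=2\pi p_S\,h(x),\qquad h(x)=e^x-1-\int_0^x\frac{e^u-1}u\,du .
\]
Suppose that $2\pi p_SN/\ell\to\alpha\in(0,\infty)$, $m/\ell\to\beta\in(0,\infty]$ and $\log m=o(\ell)$. Then, in probability,
\[
\omega_m(\onev_S)\longrightarrow p_S\,\frac{e^x-1}x\,\exp\Big(-\frac{1+\alpha h(x)}\beta\Big),\qquad x=\min\Big\{\log\Big(1+\frac\beta\alpha\Big),\ h^{-1}\Big(\frac1\alpha\Big)\Big\}.
\]
For instance, take $m=\lceil\ell^2\rceil$ and $\alpha=1/h(1)\approx2.5$. Every rate condition of Theorem~\ref{thm:old} other than \eqref{eq:old} holds, and $N\to\infty$. Yet the limit is $(e-1)p_S$, about $72\%$ above the boundary density.

The simulations in \cite{anis15} include the setting $d=2$, $\sigma=0.1$, $m=20$, $n=2500$. For these values, the sample size scale in \eqref{eq:old} is $mC_0^m\sigma^{-md-1}\approx2\times10^{32}$. The scale in Corollary~\ref{cor:iff} is $\sigma^{-d}\min(m,\log n)\approx800$. Both figures ignore constants, but only the second is of the order of the sample actually used.

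\section{Summary}

We determined the sample size needed for the bandwidth estimate of a class indicator to recover the boundary density, for $d\ge2$ and orders $m=o(1/\sigma)$ on graphs with $n\sigma^d\to\infty$. Below that size, the estimate is governed by rare dense spots on the boundary. Above it, we gave an error bound that is uniform over labelings and minimax optimal up to a logarithmic factor. It follows that the binary minimizer of the estimate solves the constrained low density separation problem.

Two questions remain. When $N=O(\log n)$ and $m$ is a power of $1/\sigma$, we show that $\sigma^{1/m}F_n$ is a lower bound but do not identify the limit. Also, Corollary~\ref{cor:learn} concerns a combinatorial minimization, and it would be useful to have the same guarantee for the least-squares form of BIG.

\end{document}
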